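\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ave}{\operatorname{ave}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eps}{\varepsilon}
\title{\bf The Logistic Efficiency Bound for Differentially Private Rankings from Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Private ranking from pairwise comparisons has minimax rates, but no efficiency theory once privacy affects accuracy. We develop one for the Bradley--Terry model under edge differential privacy. When privacy error dominates sampling error, the best possible law of the score errors, scaled by the privacy budget times the Fisher information, is the standard logistic law. This holds at every bounded score vector and for all monotone losses of at most quadratic growth. We attain the bound under pure privacy, and in polynomial time under approximate privacy. The polynomial-time method adds logistic noise to the win counts and lets the individual comparisons determine the noise correlations. Using more than the counts is necessary: in a round robin they are sufficient, yet estimators based on them alone are inefficient. We also find the exact first-order width of optimal simultaneous confidence bands, from weak to strong privacy. Privacy leaves this width unchanged exactly when the squared budget times the information is at least $2\log n$.
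\end{abstract}

\section{Introduction}

Pairwise comparisons are used to rank products, competitors and language models, usually through the Bradley--Terry (BT) model. The comparisons are often personal judgments, and edge differential privacy (DP) limits what a published ranking reveals about any one of them. Without privacy, the limits of inference are classical: the best error law is Gaussian, with variance given by the Fisher information. This one statement determines the shortest confidence intervals and the smallest risk, and it tells the analyst when a method can no longer be improved.

We ask what replaces that statement under privacy. The usual methods add Laplace noise to the win counts or to the likelihood equations, so their errors become Laplace when privacy is strong. Each comparison affects two items, which suggests that Laplace noise of scale $2/\eps$ is the limit. We show that the limit is instead logistic, of scale $1/\eps$.

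\subsection{Related works}

Let $n$ be the number of items and $p$ the probability that a pair is compared. Non-private limit theory is due to Simons and Yao (1999) and Gao, Shen and Zhang (2023), among others. Cai, Chakraborty and Wang (2025) obtain the private entrywise rate $\sqrt{\log n/(np)}+\log n/(np\eps)$, using objective perturbation and noisy counts. Their upper and lower bounds agree up to unspecified constants. Our starting point is Xia and Gu (2026), who construct private intervals for scores and ranks with a Gaussian--Laplace calibration. Their coverage results assume $np\eps^2\gg(\log n)^3$, where privacy is asymptotically negligible, and they leave stronger privacy open. For undirected networks, Karwa and Slavkovi\'c (2016) use degrees with discrete Laplace noise. Mandal and Nandy (2026) ask for the optimal way to release degrees and answer up to constants and logarithms.

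Laplace-type noise is optimal for a single count (Ghosh, Roughgarden and Sundararajan, 2012) and for vector queries under $\ell_1$-Lipschitz privacy (Koufogiannis, Han and Pappas, 2015). Exact efficiency results are known for noise addition under Gaussian privacy (Dong, Su and Zhang, 2021) and for local privacy (Steinberger, 2023). They do not cover the present problem.

We use several existing ideas. Our main lower bound begins with integration by parts over a prior, as does the score attack of Cai, Wang and Zhang (2023). The balance between coupling and change of measure in the bound for bands has a precedent in private testing (Canonne et al., 2019). Representing weak interactions by a latent Gaussian field is the Hubbard--Stratonovich transformation; see Bauerschmidt and Bodineau (2019). The pure-DP construction builds on the exponential mechanism (McSherry and Talwar, 2007), $K$-norm noise (Hardt and Talwar, 2010), smooth upper bounds (Nissim, Raskhodnikova and Smith, 2007) and propose-test-release (Dwork and Lei, 2009). Its exponential spacings also occur in rank-based diffusions (Pal and Pitman, 2008).

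\subsection{Main contributions}

First, we identify the optimal error law under strong privacy. For any private estimator, the averaged distribution function $G$ of the scaled errors satisfies $G'\le G(1-G)+o(1)$. The logistic law is the case of equality.

Second, we attain this law by two new mechanisms. One runs in polynomial time and releases the win counts with exactly logistic marginal noise, with no model assumption. The other satisfies pure DP. We also prove that reduction to the sufficient statistic loses efficiency.

Third, we determine the optimal width of simultaneous bands whenever that width tends to zero. This locates the exact point at which privacy starts to widen the bands from which rank confidence sets are built.

\medskip\noindent\textit{Organization.} Section 2 gives the model, Section 3 the procedures, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the supplementary material that follows it.

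\noindent\textit{Notation.} We write $N=np$, $F(x)=1/(1+e^{-x})$, and $\Lambda$ for a random variable with distribution function $F$. The vectors $e_i$ form the standard basis, $\ave$ denotes an average over items, and $\mathrm{Lap}(b)$ is Laplace noise of scale $b$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. Limits are as $n\to\infty$, and $p,\eps,\delta$ may depend on $n$.

\section{Preliminaries}

\subsection{Ranking from pairwise comparisons}

Each pair is compared independently with known probability $p$, and $A_{ij}$ indicates this event. In a comparison, $Y_{ij}=1-Y_{ji}$ equals one with probability $F(\theta_i-\theta_j)$. We encode the data by the antisymmetric matrix $X_{ij}=A_{ij}(Y_{ij}-1/2)$. Its row sums $S=X\one$ are the centered win counts. Put
\[
\mu_i(\theta)=\E S_i=p\sum_{j=1}^n\{F(\theta_i-\theta_j)-\tfrac12\},\qquad
v_{ij}=pF'(\theta_i-\theta_j),\qquad g_i=\sum_{j=1}^n v_{ij}.
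\]
Up to a factor $1+O(1/n)$, $g_i$ is the Fisher information for $\theta_i$.

\begin{assumption}
The scores lie in $\Theta_\kappa=\{\theta:\one^\top\theta=0,\ \|\theta\|_\infty\le\kappa\}$ for a known constant $\kappa$.
\end{assumption}

This assumption is in force throughout. It gives $g_i\asymp N$, and constants may depend on $\kappa$. For lower bounds we fix $\kappa'<\kappa$, any sequence $\theta^0\in\Theta_{\kappa'}$, and radii $r_n\le1$. We write $\mathcal N_n=\{\theta\in\Theta_\kappa:\|\theta-\theta^0\|_\infty\le r_n\}$.

\subsection{Edge differential privacy}

Two datasets are adjacent if they differ at one pair, through the addition, removal or reversal of a comparison. A mechanism is $(\eps,\delta)$-DP if its output laws satisfy $P_X(O)\le e^\eps P_{X'}(O)+\delta$ for all adjacent $X,X'$ and all events $O$. The vector $S$ has $\ell_1$-sensitivity two, so adding independent $\mathrm{Lap}(2/\eps)$ noise to it is $(\eps,0)$-DP.

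For an estimator $\widehat\theta$ and a loss $\ell$, define the scaled errors and the risk by
\[
E_i=\eps g_i(\widehat\theta_i-\theta_i),\qquad
\mathcal R_\ell(\widehat\theta,\theta)=\sum_i\omega_i\,\E_\theta\,\ell(|E_i|),\qquad \omega_i=\frac{g_i}{\sum_jg_j}.
\]
A \emph{loss} is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(x)=O(1+x^2)$. We average over items because a mechanism can favor one prespecified item. Privacy error dominates sampling error in the following regime.

\begin{assumption}\label{as:strong}
$\eps^2N\to0$ and $\eps N/(\log n)^2\to\infty$.
\end{assumption}

These conditions imply $\eps\log n\to0$ and $N\gg(\log n)^4$.

\section{Private estimation and uncertainty quantification}

\subsection{Private estimation}

Given a private approximation $T$ of $\mu(\theta)$, we use the estimator
\begin{equation}\label{eq:est}
\widehat\theta(T)=\operatorname*{argmin}_{\vartheta\in\Theta_{\kappa+1}}
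\Big\{p\sum_{i<j}\log\cosh\frac{\vartheta_i-\vartheta_j}{2}-T^\top\vartheta\Big\}.
\end{equation}
The objective is convex, with gradient $\mu(\vartheta)-T$. The main task is to construct $T$.

\paragraph{Effect of correlation.} Suppose we add independent logistic noises $\xi_i/\eps$ to $S$, and let $u_i=F(\xi_i)$. Reversing the comparison of $i$ and $j$ has privacy loss about $2\eps(u_i-u_j)$, which can approach $2\eps$. Now
\[
\sgn(u-u')=2(u-u')+k(u,u'),
\]
where $k$ integrates to zero in each argument. Multiplying the noise density by $1+\eps X_{ij}k(u_i,u_j)$ therefore leaves both marginals unchanged, and it turns the privacy loss into about $\eps\sgn(u_i-u_j)$. The following mechanism makes this adjustment for all pairs at once.

\paragraph{The correlated release.} Choose densities $f(\cdot\mid z)$ on $\mathbb R$ indexed by $z\in\mathbb R^d$, an antisymmetric $d\times d$ matrix $K$, and $\lambda,\sigma>0$. Put $k_1=\sum_{a,b}|K_{ab}|$, $B=\sigma^2/(\lambda k_1)$ and $W=X(I+X^\top X/B^2)^{-1}$. Draw
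\begin{equation}\label{eq:mech}
(\zeta_1,\dots,\zeta_n)\sim N(0,\sigma^2I+\lambda W\otimes K),\qquad
\xi_i\mid\zeta\overset{\rm ind}{\sim}f(\cdot\mid\zeta_i),
\end{equation}
and release $T=X\one+\xi/\lambda$. The matrix $W$ is antisymmetric with operator norm at most $B/2$. Hence the covariance is symmetric and positive definite, and each $\zeta_i$ is $N(0,\sigma^2I_d)$.

Let $\chi_\rho$ be a smooth odd function with $0\le\chi_\rho'\le1$, $|\chi_\rho|\le\rho$, and $\chi_\rho(x)=x$ for $|x|\le\rho/2$. It acts on vectors coordinatewise. The \emph{logistic release} has an integer parameter $m\ge4$ and a parameter $L\ge2$. For $a,a'\in\{0,\dots,m\}$ set
\[
b_a(u)=\binom ma u^a(1-u)^{m-a}-\frac1{m+1},\qquad K_{aa'}=\frac{m+1}{m}\sgn(a-a'),
\]
and use \eqref{eq:mech} with
\[
f(x\mid z)=F'(x)\{1+\chi_\rho(z)^\top b(F(x))\},\qquad \rho=\frac1{4m^2},\qquad\sigma=\frac{\rho}{2\sqrt{2L}}.
\]

\paragraph{Degree check.} The privacy analysis needs a bound on the degrees. We spend a budget $\eps_1$ to add $\mathrm{Lap}(1/\eps_1)$ noise to the maximum degree, and return $\widehat\theta=0$ if the result exceeds $3N$. If one of two adjacent datasets has maximum degree above $4N$, each passes with probability at most $e^{-\eps_1(N-1)}$. After adding this amount to $\delta$, it suffices to prove privacy for maximum degree at most $4N$.

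\subsection{Private inference for scores and pairwise differences}

Let $\widehat\theta$ be computed from the logistic release, and let $\widehat g_i=g_i(\widehat\theta)$. The intervals for $\theta_i$ and $\theta_i-\theta_j$ are
\begin{equation}\label{eq:ci}
\widehat\theta_i\pm\frac{\log\{(2-\alpha)/\alpha\}}{\eps\widehat g_i}
\qquad\text{and}\qquad \widehat\theta_i-\widehat\theta_j\pm\frac{q_{ij}}\eps .
\end{equation}
Here $q_{ij}$ is the $(1-\alpha)$-quantile of $|\Lambda_1/\widehat g_i-\Lambda_2/\widehat g_j|$ for independent copies $\Lambda_1,\Lambda_2$ of $\Lambda$.

\subsection{Private inference for ranks}

Suppose the intervals $[l_i,u_i]$ cover all scores. Then the rank of every item $i$ lies between $1+\#\{k:l_k>u_i\}$ and $n-\#\{k:u_k<l_i\}$. We will show that the optimal half-width of such a band at item $i$ is $w(g_i)$ to first order, where
\begin{equation}\label{eq:w}
w(g)=\min_{0<t\le\eps}\Big\{\frac{\log n}{tg}+\frac t2\Big\}=
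\begin{cases}\sqrt{2\log n/g},&\eps^2g\ge2\log n,\\[2pt]
\log n/(\eps g)+\eps/2,&\eps^2g<2\log n.\end{cases}
\end{equation}
The estimator attaining it uses \eqref{eq:mech} with a different family $f$, given in Appendix F.

\section{Theoretical results}

The privacy guarantee does not use the BT model.

\begin{proposition}[Privacy of the logistic release]\label{prop:priv}
For every dataset, each $\xi_i$ in the logistic release has exactly the law of $\Lambda$. There are absolute constants $c,C$ such that, if $\eps\le1$, $\lambda=\eps/(1+8/m)$ and $\eps\sqrt\Delta\le c\,m^{-9}L^{-2}$, then the release is $(\eps,Cm\eps e^{-L})$-DP on datasets of maximum degree at most $\Delta$.
\end{proposition}

\begin{theorem}[Logistic expansion and inference]\label{thm:upper}
Suppose Assumption~\ref{as:strong} holds, $n^{-O(1)}\le\delta\le\eps$, and $\eps^2N\log^4(\eps/\delta)\to0$. With suitable tuning, the degree check, the logistic release and \eqref{eq:est} give an $(\eps,\delta)$-DP estimator such that
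\[
\sup_{\theta\in\Theta_\kappa}\max_i\E_\theta(E_i-\xi_i)^2\to0 .
\]
Any fixed number of the $E_i$ converge jointly to independent copies of $\Lambda$. Uniformly over $\Theta_\kappa$, the intervals \eqref{eq:ci} have coverage tending to $1-\alpha$, and $\mathcal R_\ell\to\E\ell(|\Lambda|)$ for every loss.
\end{theorem}

This estimator requires a matrix inversion, a Gaussian draw, $n$ univariate draws and a convex program. Its risk can also be reached with $\delta=0$.

\begin{theorem}[Attainment under pure privacy]\label{thm:pure}
Suppose Assumption~\ref{as:strong} holds and $\eps^2N\log n\to0$. There is an $(\eps,0)$-DP estimator such that $\mathcal R_\ell\to\E\ell(|\Lambda|)$ uniformly over $\Theta_\kappa$, for every loss.
\end{theorem}

No private procedure does better, even on a small neighborhood of a known score vector.

\begin{theorem}[Efficiency bound]\label{thm:lower}
Suppose $\eps\to0$, $\delta=o(\eps)$ and $\eps Nr_n\to\infty$. For every sequence of $(\eps,\delta)$-DP estimators and every loss,
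\[
\liminf_{n\to\infty}\sup_{\theta\in\mathcal N_n}\mathcal R_\ell(\widehat\theta,\theta)\ge\E\ell(|\Lambda|).
\]
If the conditions of Theorem~\ref{thm:upper} or Theorem~\ref{thm:pure} also hold, then
\[
\lim_{n\to\infty}\ \inf_{\widehat\theta\ (\eps,\delta)\text{-DP}}\ \sup_{\theta\in\mathcal N_n}\mathcal R_\ell(\widehat\theta,\theta)=\E\ell(|\Lambda|).
\]
\end{theorem}

Take $\ell(x)=\one\{x>t\}$. If the intervals $\widehat\theta_i\pm t/(\eps g_i)$ have asymptotic coverage $1-\alpha$ uniformly in $i$ and $\theta$, then $t\ge\log\{(2-\alpha)/\alpha\}$. So the score intervals in \eqref{eq:ci} are the shortest of this form. At the 95\% level, $t=3.66$, whereas $\mathrm{Lap}(2/\eps)$ noise needs $t=5.99$. The squared-error risks are $\pi^2/3$ and $8$.

When $p=1$, the model is an exponential family with sufficient statistic $S$. Call an estimator \emph{count-based} if its coordinates sum to zero and its law given the data depends only on $S$. After centering, this class includes noisy counts, output perturbation of the maximum likelihood estimator, and objective perturbation, with any data-independent noise.

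\begin{theorem}[Sufficiency fails under privacy]\label{thm:suff}
Let $p=1$ and $\theta^0=0$. Suppose Assumption~\ref{as:strong} holds, $\delta=o(\eps)$ and $\eps nr_n\to\infty$. For $\ell(x)=x$, the minimax risk over $\mathcal N_n$ among count-based $(\eps,\delta)$-DP estimators tends to $2$. The efficiency bound for this loss is $2\log2$.
\end{theorem}

The last result does not use Assumption~\ref{as:strong}. Its first two conditions say only that $w(N)\to0$.

\begin{theorem}[Optimal simultaneous inference]\label{thm:band}
Suppose $N\gg\log n$ and $\eps N\gg\log n$. Fix $\gamma\in(0,1)$.

\noindent\textup{(i)} If $\delta\ge n^{-O(1)}$, there is a polynomial-time $(\eps,\delta)$-DP estimator with
\[
\inf_{\theta\in\Theta_\kappa}\PP_\theta\{|\widehat\theta_i-\theta_i|\le(1+\gamma)w(\widehat g_i)\text{ for all }i\}\to1 .
\]
\textup{(ii)} If $\delta\le\eps/n$ and $r_n\gg w(N)$, then every $(\eps,\delta)$-DP estimator has
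\[
\inf_{\theta\in\mathcal N_n}\PP_\theta\{|\widehat\theta_i-\theta_i|\le(1-\gamma)w(g_i)\text{ for all }i\}\to0 .
\]
\end{theorem}

By \eqref{eq:w}, the optimal width equals the non-private width exactly when $\eps^2g_i\ge2\log n$. Under strong privacy it is half the width that $\mathrm{Lap}(2/\eps)$ noise requires. Part (i) also gives simultaneous confidence sets for all ranks, through Section 3.3.

\section{Discussion}

Under strong edge privacy, the logistic law has the role that the Gaussian law has in classical ranking inference. To reach it, a mechanism must use the individual comparisons, even when they carry no further information about the scores.

Several questions remain. First, we have not determined the optimal marginal law in the window $\eps^2N\asymp1$, although Theorem~\ref{thm:band} covers this window for bands. Second, we have no efficient implementation of the pure-DP estimator, and Theorem~\ref{thm:band}(i) uses a polynomially small $\delta$. Third, the results are asymptotic. The dependence on $m$ in Proposition~\ref{prop:priv} is crude, and practical use would need sharper privacy accounting.

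\appendix
\section*{Supplementary material}

We use two published results in the following forms.
\begin{itemize}
\item If $\Phi(t,x)$ is jointly convex, then $\int e^{-\Phi(t,x)}dt$ is log-concave in $x$ (Pr\'ekopa, 1973).
\item If $x$ has independent centered coordinates of sub-Gaussian norm at most $s$, and $M$ has zero diagonal, then $\|x^\top Mx\|_q\le Cqs^2\|M\|_F$ for $q\ge2$. This is the moment form of the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\end{itemize}

\section{Two technical lemmas}

\begin{lemma}\label{lem:exp}
Let $\theta\in\Theta_\kappa$, $T\in\mathbb R^n$ and $y=T-\mu(\theta)$. Then $\|\widehat\theta(T)-\theta\|_\infty\le C\|y\|_\infty/N$ and
\[
g_i\{\widehat\theta_i(T)-\theta_i\}=y_i+\sum_jc_{ij}y_j+O(\|y\|_\infty^2/N),
\]
where the $c_{ij}$ do not depend on $T$ and $|c_{ij}|\le C/n$.
\end{lemma}

\begin{proof}
Let $H$ be a Laplacian with all weights at least $cp$. Let $x\ne0$ be centered, with maximum at $i$ and minimum at $j$. Then
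\begin{equation}\label{eq:max}
(Hx)_i-(Hx)_j\ge cp\sum_l\{(x_i-x_l)+(x_l-x_j)\}\ge cN\|x\|_\infty .
\end{equation}
In particular the pseudoinverse satisfies $\|H^+b\|_\infty\le C\|b\|_\infty/N$ for every $b$.

Take $x=\widehat\theta(T)-\theta$. Then $\mu(\widehat\theta)-\mu(\theta)=\bar Hx$, where the integrated Jacobian $\bar H$ is such a Laplacian. The direction $e_j-e_i$ is feasible at $\widehat\theta$, so optimality gives $(\bar Hx)_i-(\bar Hx)_j\le y_i-y_j$. With \eqref{eq:max}, this proves the first claim.

The expansion is now trivial if $\|y\|_\infty\ge c'N$, for any fixed $c'>0$. Otherwise, for small $c'$, the box constraint is inactive and $\mu(\widehat\theta)-\mu(\theta)=y-\ave(y)\one$. Taylor's theorem gives $x=H^+y+O(\|x\|_\infty^2)$, where $H$ has weights $v_{ij}$. With $v_i=(v_{ij})_j$,
\[
g_i(H^+y)_i=y_i-\ave(y)+(H^+v_i)^\top y,\qquad \|H^+v_i\|_\infty\le C/n.\qedhere
\]
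\end{proof}

The next lemma is a max-information bound in the spirit of Dwork et al.\ (2015).

\begin{lemma}\label{lem:pilot}
Let $T^0$ be $S$ plus independent $\mathrm{Lap}(2/\eps_0)$ noise, with $\eps_0\le1$, and fix a set $J$ of items. Let $\widetilde\PP$ be the law of $(X,T^0)$ after the entries of $X$ touching $J$ are replaced by independent copies, with $T^0$ unchanged. Then $\PP(O)\le e^{C|J|N\eps_0^2}\,\widetilde\PP(O)^{1/2}$ for every event $O$.
\end{lemma}

\begin{proof}
Condition on $T^0$ and on the entries not touching $J$. The other entries, at most $|J|n$ in number, have a density $h$ with respect to their product law. Changing one entry changes $h$ by a factor of at most $e^{\eps_0}$. Reveal these entries in turn, and let $h_k$ be the martingale of conditional expectations of $h$ under the product law. Given the past, $h_k/h_{k-1}$ has mean one, its values are within a factor $e^{\eps_0}$ of each other, and one value has probability at least $1-p$. Its second moment is therefore at most $1+Cp\eps_0^2$. Thus $\E h^2\le e^{C|J|N\eps_0^2}$, and the Cauchy--Schwarz inequality finishes the proof.
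\end{proof}

\section{Proof of Proposition~\ref{prop:priv}}

Let $f(x\mid z)$ be positive and smooth, with $\psi=-\partial_x\log f$ and $V=\nabla_z\log f$ bounded. Define
\[
\Gamma=\psi(x\mid z)-\psi(x'\mid z')+V(x\mid z)^\top KV(x'\mid z').
\]

\begin{lemma}\label{lem:priv}
Let $\eta\in(0,1]$, $L\ge2$ and $\eps'=(1+2\eta)\lambda\le1$. Suppose that:
\begin{enumerate}
\item[(a)] $|\Gamma|\le11$ always, and $|\Gamma|\le1+\eta$ when $\|z\|_\infty,\|z'\|_\infty\le\sigma\sqrt{2L}$;
\item[(b)] for every $z$, each coordinate of $V$ has sub-Gaussian norm at most $s$ under $f(\cdot\mid z)$;
\item[(c)] $\lambda\sqrt\Delta\,Ls^2k_1^2\le c\eta\sigma^2$ for a small absolute constant $c$.
\end{enumerate}
Consider two antisymmetric inputs with column norms at most $\sqrt\Delta$ that differ at one pair, by at most one. Their output laws under \eqref{eq:mech} satisfy the $(\eps',Cd\eps'e^{-L})$-DP inequality.
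\end{lemma}

\begin{proof}
Join the inputs by $X_u=X+u\tau J$ for $u\in[0,1]$, where $J=e_ie_j^\top-e_je_i^\top$ and $|\tau|\le1$. The column bound holds along the path. Dots denote derivatives in $u$.

\emph{Derivative of $W$.} Put $R=(I-X_u/B)^{-1}$, which has operator norm at most one. Then $W=\frac B2(R-R^\top)$ and $\dot W=\frac\tau2(RJR+R^\top JR^\top)$. From $R=I+RX_u/B$ we get $\|Re_l-e_l\|_2\le\sqrt\Delta/B$, and likewise for $R^\top$. Hence $D=\dot W-\tau J$ is antisymmetric with $\|D\|_F\le4\sqrt\Delta/B$.

\emph{Derivative of the output law.} The output density at $t$ is $\E_\zeta\prod_l\lambda f(\lambda(t-X_u\one)_l\mid\zeta_l)$. For a centered Gaussian vector with covariance $\Sigma_u$, integration by parts gives $\frac d{du}\E G(\zeta)=\frac12\sum_{a,b}\dot\Sigma_{ab}\E\,\partial_a\partial_bG(\zeta)$. Here $\dot\Sigma=\lambda\dot W\otimes K$ has zero diagonal blocks. Writing $\psi_l,V_l$ for the values at $(\xi_l,\zeta_l)$, we obtain for every event $O$
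\[
\frac d{du}P_u(O)=\E_u[\Xi\,\one\{T\in O\}],\qquad
\Xi=\lambda\tau(\psi_i-\psi_j+V_i^\top KV_j)+\lambda Q,
\]
where $Q=\frac12\sum_{l\ne l'}D_{ll'}V_l^\top KV_{l'}$.

\emph{The remainder.} Given $\zeta$, the $V_l$ are independent, and they are centered because they are score functions. For coordinates $a,b$, the sum $\sum_{l\ne l'}D_{ll'}V_{la}V_{l'b}$ is four times the average, over all subsets $I$ of items, of the same sum restricted to $l\in I$, $l'\notin I$. The Hanson--Wright inequality applies to each restricted sum. By (c),
\[
\|Q\|_L\le CLs^2k_1\|D\|_F\le\eta/e,\qquad\text{so}\qquad \E(|Q|-\eta)_+\le\eta^{1-L}\E|Q|^L\le e^{-L}.
\]
Some coordinate of $\zeta_i$ or $\zeta_j$ exceeds $\sigma\sqrt{2L}$ in absolute value with probability at most $4de^{-L}$. By (a), $\E(|\Xi|-\eps')_+\le45d\lambda e^{-L}$. Hence $\frac d{du}P_u(O)\le\eps'P_u(O)+45d\lambda e^{-L}$. Integrate this inequality over $[0,1]$.
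\end{proof}

We apply the lemma to the logistic release. We have $\int_0^1b=0$, $\|b\|_1\le2$ and $\|b'\|_1\le2m$. So $h(u)=1+\chi_\rho(z)^\top b(u)$ is a density on $[0,1]$ with $|h-1|\le2\rho$ and $|h'|\le2m\rho$. Since $\E\chi_\rho(\zeta_i)=0$, the marginal density of $\xi_i$ is $F'$.

Let $M_u$ and $M_{u'}$ be independent binomial variables with $m$ trials and success probabilities $u$ and $u'$. Since $\sum_{a'}\sgn(a-a')=2a-m$, expanding the product gives
\[
2(u-u')+b(u)^\top Kb(u')=\frac{m+1}m\,\E\sgn(M_u-M_{u'}).
\]
The right side is at most $1+1/m$ in absolute value. In particular $|b(u)^\top Kb(u')|\le4$.

With $u=F(x)$, we have $\psi=2u-1-F'(x)h'(u)/h(u)$, so $|\psi-(2u-1)|\le1/(7m)$. Also $V_a=\chi_\rho'(z_a)b_a(u)/h(u)$. These formulas give $|\Gamma|\le11$, and (b) with $s=O(1)$. When $\|z\|_\infty,\|z'\|_\infty\le\rho/2$, all factors $\chi'_\rho$ equal one, and
\[
|\Gamma|\le1+\frac1m+4\{(1-2\rho)^{-2}-1\}+\frac2{7m}\le1+\frac4m .
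\]
So (a) holds with $\eta=4/m$. Finally $k_1=(m+1)^2$ and $\sigma^2=1/(128m^4L)$, so (c) follows from the hypothesis of the proposition. \qed

\section{Proof of Theorem~\ref{thm:upper}}

Spend $\eps/m$ on the degree check. Apply Proposition~\ref{prop:priv} with the remaining budget, $\Delta=4N$ and $L=2+\log(2Cm\eps/\delta)$. Let $m\to\infty$ so slowly that $m\le\log n$ and $m^9L^2\eps\sqrt N\to0$. The procedure is then $(\eps,\delta)$-DP for large $n$. The check fails with probability $n^{-\omega(1)}$, and $|E_i|\le Cn$ always, so this event is negligible.

Apply Lemma~\ref{lem:exp} with $y=S-\mu+\xi/\lambda$, noting that $\eps/\lambda\to1$. We bound the remainder terms in $L^2$.
\begin{itemize}
\item Both $\eps(S_i-\mu_i)$ and $\eps\sum_jc_{ij}(S_j-\mu_j)$ are $O(\eps\sqrt N)$.
\item Given $\zeta$, the $\xi_j$ are independent, with densities within a factor $1\pm2\rho$ of $F'$. So $\sum_jc_{ij}\xi_j$ is $O(\rho+n^{-1/2})$.
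\item By Bernstein's inequality and the logistic tails, $\eps\|y\|_\infty^2/N$ is $O\{\eps\log n+(\log n)^2/(\eps N)\}$.
\end{itemize}
All of these tend to zero, which proves the expansion. The conditional independence and $\rho\to0$ give the joint limit. Coverage follows because $\widehat g_i/g_i\to1$ in probability. The risks converge because the $E_i^2$ are uniformly integrable and a monotone loss has only countably many jumps. \qed

\section{Proof of Theorem~\ref{thm:pure}}

Fix $m\ge5$, and put $\eta=m^{-1/2}$, $\beta=m^2$ and $\lambda=\eps(1-2\eta)/(1+2\eta)$. Until the last step, $m$ is fixed and constants may depend on it. All estimates are uniform over $\Theta_\kappa$.

\paragraph{Step 1: blocks.} Release the pilot $T^0$ of Lemma~\ref{lem:pilot} with $\eps_0=\eta\eps$. Cut the real line into intervals of length $H=5\log n/(\eta\eps)$. Within each interval, group the items whose pilot values fall there into blocks of size $m$, leaving fewer than $m$ over.

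With probability $1-O(1/n)$ we have $\|T^0-\mu\|_\infty\le H$. On this event at most $m(N/H+4)=o(1/\eps)$ items are left over. Moreover, scores within a block differ by $O(H/N)$, because $|\mu_i-\mu_j|\ge cN|\theta_i-\theta_j|$.

\paragraph{Step 2: the mechanism and its privacy.} In Steps 2--5, sums run over items in blocks. Let $\pi$ assign the ranks $1,\dots,m$ bijectively within each block, and put
\[
u_i=\frac{2\pi_i-m-1}m,\qquad G_{ij}=\sgn(\pi_i-\pi_j),\qquad k_{ij}=G_{ij}-u_i+u_j .
\]
Then $|k_{ij}|\le1$, and $\sum_{j\in b}k_{ij}=0$ for every $i$ and every block $b$. Let $\mathcal V$ be the space of vectors that sum to zero on each block. For $t\in\mathcal V$ define
\[
\Phi(t,X)=\frac1\beta\log\sum_\pi\exp\Big\{\beta\Big(u^\top t-\lambda\sum_{i<j}G_{ij}X_{ij}\Big)\Big\},\qquad Z(X)=\int_{\mathcal V}e^{-\Phi(t,X)}dt .
\]
The integral is finite because $\max_\pi u^\top t$ is a norm on $\mathcal V$. The function $\Phi$ is jointly convex, so $\log Z$ is concave on real antisymmetric matrices.

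Call a dataset \emph{flat} if $|\partial\log Z/\partial X_{ij}|\le\eta\lambda$ for all $i<j$. Let $d(X,X')$ count the pairs at which two datasets differ. Let $D(X)$ be the distance to the nearest non-flat dataset, with $D=\infty$ if there is none. Put
\[
\bar Z(X)=\max_{X'}Z(X')e^{-\eta\lambda d(X,X')}\ge Z(X).
\]
By concavity, $\bar Z(X)=Z(X)$ whenever $X$ is flat. Release $t$ with sub-probability density
\[
F\big(\eta\lambda\{D(X)-1\}\big)\,e^{-\Phi(t,X)}/\bar Z(X),
\]
and abstain with the remaining probability.

Between adjacent datasets, the logarithm of this density changes by at most $\eps'=(1+2\eta)\lambda$. If both datasets are flat, the abstention probability is $F(-\eta\lambda\{D-1\})$, whose logarithm changes by at most $\eta\lambda$. Otherwise $D\le1$ for both, so the release probabilities $a\ge a'$ are at most $1/2$. Then $a-a'\le\eps'a\le\eps'(1-a)$, which gives $1-a'\le e^{\eps'}(1-a)$. This step is therefore $(\eps',0)$-DP.

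Finally, release each block sum $\sum_{i\in b}S_i$ with fresh noise $\nu_b\sim\mathrm{Lap}(2/(\eta\eps))$. For $i\in b$, set $T_i=t_i/\lambda+(\sum_{j\in b}S_j+\nu_b)/m$. For leftover items, and for all items on abstention, set $T_i=T_i^0$. Return $\widehat\theta(T)$. The total budget is $2\eta\eps+\eps'=\eps$.

\paragraph{Step 3: a perturbation inequality.} For a function $U$ of $\pi$, let $P_U$ be the law of $(\xi,\pi)$, with $\xi\in\mathcal V$, whose density is proportional to
\[
e^{\beta(u^\top\xi-U(\pi))}\Big(\sum_{\pi'}e^{\beta(u(\pi')^\top\xi-U(\pi'))}\Big)^{-1-1/\beta}.
\]
Put $U_X=\lambda\sum_{i<j}k_{ij}X_{ij}$. Let $S'$ be the row sums of $X$ restricted to items in blocks, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $\lambda\sum_{i<j}G_{ij}X_{ij}=\lambda u^\top S'+U_X$, a released $t$ has the form $\lambda\Pi S'+\xi$ with $\xi$ drawn from $P_{U_X}$. Also,
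\begin{equation}\label{eq:grad}
\partial\log Z/\partial X_{ij}=\lambda\,\E_{U_X}G_{ij}.
\end{equation}

For a perturbation $U'$, let $A=\E_U[e^{-\beta U'}\mid\xi]$ and $A_+=\E_U[e^{\beta|U'|}\mid\xi]$. Then $A_+^{-1}\le A\le A_+$. The density $dP_{U+U'}/dP_U$ is proportional to $h=e^{-\beta U'}A^{-1-1/\beta}$, and $|h-1|\le e^{\beta|U'|}A_+^2-1$. By Jensen's inequality,
\begin{equation}\label{eq:pert}
\mathrm{TV}(P_{U+U'},P_U)\le\E_U|h-1|\le\E_Ue^{3\beta|U'|}-1 .
\end{equation}
The density ratio of the $\xi$-marginals is $A^{-1/\beta}/\E_U A^{-1/\beta}$. Its second moment is at most $(\E_Ue^{3\beta|U'|})^{4/3}$.

\paragraph{Step 4: leaving out four blocks.} Let $J$ be a union of at most four blocks. Write $U_X=U^-+U^J$, where $U^J$ collects the pairs touching $J$. We claim that for some $\gamma_n\to0$, with probability $1-O(1/n)$,
\begin{equation}\label{eq:cav}
\E_{U^-}e^{3\beta|U^J|}\le1+\gamma_n\qquad\text{for all such }J .
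\end{equation}
Split $U^J=U_0+U_1$, where $U_0$ replaces each $X_{ij}$ by its mean $p\{F(\theta_i-\theta_j)-1/2\}$. On any pair of blocks, $k$ has zero row and column sums. Only mixed second differences of $F(\theta_i-\theta_j)$ therefore contribute to $U_0$, and these are $O(H^2/N^2)$ on the event of Step 1. So $\max_\pi|U_0|=O(\eps H^2/N)\to0$.

For $U_1$, fix a set $J$ of at most $4m$ items. Put $Y_J=\E_{U^-}e^{3\beta|U_1|}-1$ if $J$ is a union of blocks, and $Y_J=0$ otherwise. Under the law $\widetilde\PP$ of Lemma~\ref{lem:pilot}, the entries in $U_1$ are independent of the blocks and of $U^-$. For fixed blocks and $\pi$, we thus have $\widetilde\E e^{xU_1}\le e^{Cx^2\eps^2N}$ for $|x|\le1/\eps$.

Take $q=(8m+2)\log n$, so that $q\eps\to0$ and $q\eps^2N\to0$. For every fixed $M\ge3\beta$, it follows that $\widetilde\E e^{Mq|U_1|}\le e^{o(q)}$. Since $e^{3\beta x}-1\le(3\beta/M)e^{Mx}$ for $x\ge0$, Jensen's inequality gives $\|Y_J\|_q\le3\beta/M+o(1)$ under $\widetilde\PP$. As $M$ is arbitrary, $\|Y_J\|_q\le\gamma_n'$ for some $\gamma_n'\to0$. Markov's inequality and Lemma~\ref{lem:pilot} give $\PP(Y_J>e\gamma_n')\le Cn^{-4m-1}$. A union bound over $J$ proves \eqref{eq:cav}.

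Call the intersection of \eqref{eq:cav} with the event of Step 1 the \emph{good event}. Under $P_{U^-}$, the blocks in $J$ are independent. Each has the one-block law $P^*$ with $U=0$, under which the ranks are uniform and $\xi$ is centered with exponential tails. By Step 3, on the good event the following hold under $P_{U_X}$:
\begin{enumerate}
\item[(P1)] any four blocks are within $\gamma_n$, in total variation, of independent copies of $P^*$;
\item[(P2)] the $\xi_i$ have uniformly bounded sub-exponential norms.
\end{enumerate}

\paragraph{Step 5: abstention is rare.} Work on the good event. Fix $M$, let $d(X,X')\le M/\eps$, and put $U'=U_{X'}-U_X$. Then $|U'|\le M$. Under independent uniform ranks, $\E k_{ij}k_{i'j'}=0$ unless the two pairs join the same blocks. By (P1),
\[
\E_{U_X}U'^2\le\eps^2\{m^2M/\eps+2\gamma_nM^2/\eps^2\}\to0 .
\]
Now \eqref{eq:pert} gives $\mathrm{TV}(P_{U_{X'}},P_{U_X})\to0$, uniformly in $X'$. With (P1), this yields $\max_{i,j}|\E_{U_{X'}}G_{ij}|\to0$. By \eqref{eq:grad}, every such $X'$ is flat for large $n$. Since $M$ is arbitrary, $\eps D(X)\to\infty$, and the abstention probability tends to zero.

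\paragraph{Step 6: the error law.} On the good event and without abstention, an item $i$ in block $b$ has
\[
y_i=S_i-\mu_i+\xi_i/\lambda+\nu_b/m+o(1/\eps).
\]
The last term accounts for comparisons with leftover items. By (P1) and (P2), $\E\xi_j\xi_l=o(1)$ uniformly for $j,l$ in different blocks. So $\sum_jc_{ij}\xi_j\to0$ in $L^2$. The same holds for the sum involving the independent $\nu_b$. Leftover items contribute $o(H/n)=o(1)$ to $\eps\sum_jc_{ij}y_j$. The other terms in Lemma~\ref{lem:exp} are bounded as in Appendix C. Hence $E_i=(\eps/\lambda)\xi_i+\eps\nu_b/m+o(1)$ in $L^2$.

On the good event, every $E_i$ has a bounded fourth moment by Lemma~\ref{lem:exp}, including when pilot values are used. Leftover items and abstention are therefore negligible. The complement of the good event is negligible too, since it has probability $O(1/n)$ and $E_i^2\le C(\eps N)^2=o(n)$. Thus $\sum_i\omega_i\,\mathrm{Law}(E_i)$ converges in the 2-Wasserstein distance to the law of
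\[
\Lambda_m=(\eps/\lambda)\xi^*+\mathrm{Lap}(2/\sqrt m),
\]
where $\xi^*$ is a coordinate under $P^*$ and the two terms are independent.

Now let $m\to\infty$, so that $\eps/\lambda\to1$. The density of $\xi$ under $P^*$ is within a factor $(m!)^{1/\beta}\to1$ of the density proportional to
\[
\exp(-\max_\pi u^\top\xi)=\exp\Big\{-\sum_{a=1}^{m-1}\frac{a(m-a)}m\,(\xi_{(a+1)}-\xi_{(a)})\Big\}.
\]
Under the latter density, the spacings are independent exponential variables. Since $\xi$ sums to zero, there are independent standard exponentials $\tau_a$ with
\[
\xi_{(j)}=\sum_{a=1}^{j-1}\frac{\tau_a}{m-a}-\sum_{a=j}^{m-1}\frac{\tau_a}a .
\]
If $j/m\to x\in(0,1)$, this tends in probability to $\log\{x/(1-x)\}=F^{-1}(x)$. Its $L^4$ norm is $O\{1+\log(m/j)+\log(m/(m+1-j))\}$, so the fourth moments have a bounded average over $j$. Hence $\Lambda_m\to\Lambda$ in the 2-Wasserstein distance. Letting $m=m_n\to\infty$ slowly enough proves the theorem. \qed

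\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:suff}}

\paragraph{A common identity.} Choose $r\to0$ with $2r\le r_n$, $\eps Nr\to\infty$ and $\eps Nr=o(\sqrt n)$. Draw $h_1,\dots,h_n$ independently with density $r^{-1}\cos^2(\pi h/2r)$ on $[-r,r]$. Set $\theta=\theta^0+h-\ave(h)\one$, which lies in $\mathcal N_n$ for large $n$. A superscript $0$ denotes evaluation at $\theta^0$. Put
\[
z_i=\eps g_i^0(\widehat\theta_i-\theta_i^0-h_i).
\]
Then $E_i=\{1+O(r)\}\{z_i+\eps g_i^0\ave(h)\}$, where $\eps N\ave(h)\to0$ in $L^2$. Also $\omega_i=\{1+O(r)\}\omega_i^0$. It therefore suffices to study the $z_i$ under this prior.

Given $h$, let $Q$ be the law of $\widehat\theta$. Let $D_{ij}$ be its law given $X_{ij}=1/2$ minus its law given $X_{ij}=-1/2$. The laws given the possible values of $X_{ij}$ satisfy the DP inequality pairwise, and $Q$ is their mixture. Treating positive and negative parts separately, we get for any function $|a|\le1$
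\begin{equation}\label{eq:dp}
\Big|\int a\,dD_{ij}\Big|\le\eps\int|a|\,dQ+O(\eps^2+\delta).
\end{equation}
Let $\varphi$ be bounded with a bounded continuous derivative, and write $\varphi_i=\varphi(z_i)$. Then
\[
\partial_{h_i}\int\varphi_i\,dQ=-\eps g_i^0\int\varphi'(z_i)\,dQ+\sum_{j\ne i}v_{ij}\int\varphi_i\,dD_{ij}.
\]
By integration by parts, the prior mean of the left side is at most $2\|\varphi\|_\infty/r$ in absolute value. Summing over $i$ and using $D_{ji}=-D_{ij}$ gives
\begin{equation}\label{eq:ibp}
\eps\sum_ig_i^0\,\E\varphi'(z_i)=\E\sum_{i<j}v_{ij}\int(\varphi_i-\varphi_j)\,dD_{ij}+O(n\|\varphi\|_\infty/r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $0\le\varphi\le1$ and $\bar\varphi=\sum_i\omega_i^0\varphi_i$. The function $F'$ has Fourier transform $\pi t/\sinh(\pi t)>0$, so the matrix $(v_{ij}^0)$ is positive semidefinite. The Cauchy--Schwarz inequality for this matrix gives $\sum_{i,j}v^0_{ij}\varphi_i\varphi_j\ge\bar\varphi^2\sum_ig_i^0$. Since $|a-b|\le a(1-b)+b(1-a)$ on $[0,1]^2$,
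\[
\sum_{i<j}v_{ij}^0|\varphi_i-\varphi_j|\le\sum_{i,j}v_{ij}^0\varphi_i(1-\varphi_j)\le\bar\varphi(1-\bar\varphi)\sum_ig_i^0 .
\]
Let $G(x)=\sum_i\omega_i^0\PP(z_i\le x)$. Insert \eqref{eq:dp} and the last display into \eqref{eq:ibp}, divide by $\eps\sum_ig_i^0$, and apply Jensen's inequality. This gives
\[
\int\varphi'\,dG\le\Big(\int\varphi\,dG\Big)\Big(1-\int\varphi\,dG\Big)+\eta_n,\qquad
\eta_n=C\Big(\eps+\frac\delta\eps+r+\frac1{\eps Nr}\Big)\to0 .
\]
The error $\eta_n$ does not depend on $\varphi$. Let $\varphi$ approximate the linear ramp from $0$ at $a$ to $1$ at $b$. It follows first that $G$ is Lipschitz, and then that
\[
\frac{G(b)-G(a)}{b-a}\le\{1-G(a)\}G(b)+\eta_n .
\]
Hence $G'\le G(1-G)+\eta_n$ almost everywhere, and for every $t>0$,
\[
\int_{G(-t)}^{G(t)}\frac{du}{u(1-u)+\eta_n}\le2t .
\]
Among subintervals of $[0,1]$ of a given length, the one centered at $1/2$ minimizes this integral. So $\limsup\{G(t)-G(-t)\}\le F(t)-F(-t)$. Under the prior, we conclude that
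\[
\liminf\E\sum_i\omega_i\one\{|E_i|>t\}\ge\PP(|\Lambda|>t)\qquad\text{for all }t\ge0 .
\]
Integrating over the level sets of $\ell$ and using Fatou's lemma proves the lower bound. Theorems~\ref{thm:upper} and~\ref{thm:pure} supply the matching upper bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
For the upper bound, add independent $\mathrm{Lap}(2/\eps)$ noise to $S$ and argue as in Appendix C. For the lower bound, let $q(S)$ be the output law of a count-based estimator, and fix $h$.

\emph{Cycles cancel.} For distinct $i,j,k$, let $S^\circ$ be the row sums with the three comparisons among them removed. Then $S=S^\circ+a(X_{ij},X_{jk},X_{ki})$, where
\[
a(x)=x_1(e_i-e_j)+x_2(e_j-e_k)+x_3(e_k-e_i).
\]
We claim that $\mathrm{TV}(S^\circ,S^\circ+e_j-e_k)=O(n^{-1/2})$. Condition on $X_{jl}+X_{kl}$ for all $l\notin\{i,j,k\}$ and on all entries outside these sums. With probability $1-e^{-cn}$, at least $cn$ of the sums vanish. For those $l$, the events $X_{jl}=1/2$ are independent with probability $F(\theta_j-\theta_k)$. So $S^\circ$ is a constant plus a binomial multiple of $e_j-e_k$, and the claim follows. The same holds for the other two pairs.

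Put
\[
D_{ij}^{x_2,x_3}=\E\big[q\big(S^\circ+a(\tfrac12,x_2,x_3)\big)-q\big(S^\circ+a(-\tfrac12,x_2,x_3)\big)\big].
\]
The integrand is a function of $S^\circ+a(0,x_2,x_3)$ alone, and privacy bounds its variation norm by $O(\eps)$. By the claim, these four signed measures are within $O(\eps/\sqrt n)$ of each other, and hence of their mixture $D_{ij}$. Now $a$ vanishes at both $(-\frac12,-\frac12,-\frac12)$ and $(\frac12,\frac12,\frac12)$. Telescoping between these points shows that $D_{ij}+D_{jk}+D_{ki}$ has variation norm $O(\eps/\sqrt n)$.

\emph{Reduction to item effects.} Let $\gamma_{ij}$ be $\eps^{-1}dD_{ij}/dQ$ clipped to $[-1,1]$, with $\gamma_{ii}=0$. By \eqref{eq:dp}, clipping changes it by $o(1)$ in $L^1(Q)$. Put $u_i=\ave_k\gamma_{ik}$. Averaging the cycle relation over $k$ gives $\|\gamma_{ij}-(u_i-u_j)\|_{L^1(Q)}\le\eta$ for some $\eta\to0$, uniformly in $i,j,h$. In particular $\E(u_i-u_j-1)_+\le\eta$.

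Let $u_*$ be the $\lceil n\sqrt\eta\rceil$-th smallest of the $u_j$. Then $\E\ave_i(u_i-u_*-1)_+\le\sqrt\eta$ and $\ave_i(u_*-u_i)_+\le2\sqrt\eta$. So the mean distance of the $u_i$ from $[u_*,u_*+1]$ tends to zero. Here $g_i^0=n/4$ and $v_{ij}=1/4+O(r)$. For fixed $\varphi$, with $\bar\varphi=\ave_i\varphi_i$, identity \eqref{eq:ibp} becomes
\[
\E\ave_i\varphi'(z_i)=\E\ave_i(\varphi_i-\bar\varphi)(u_i-u_*-\tfrac12)+o(1)\le\tfrac12\E\ave_i|\varphi_i-\bar\varphi|+o(1).
\]

\emph{Conclusion.} Take $\varphi$ odd and bounded, with $0\le\varphi'\le1$ and $\varphi(x)=x$ on $[-M,M]$. Then $|\varphi(x)|+|x-\varphi(x)|=|x|$, which implies $\ave_i|\varphi_i-\bar\varphi|\le\ave_i|z_i|+|\ave(z)|$. Since $\widehat\theta$ is centered, $\E|\ave(z)|\to0$. With $R=\E\ave_i|z_i|$, Markov's inequality gives $1-R/M\le R/2+o(1)$. Let $n\to\infty$ and then $M\to\infty$ to get $\liminf R\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:band}}

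Let $t(g)=\min\{\eps,\sqrt{2\log n/g}\}$ be the minimizer in \eqref{eq:w}. For $g\asymp N$ we have $t\le w\to0$, $gw\asymp\sqrt{N\log n}+\log n/\eps$, and
\begin{equation}\label{eq:dual}
tgw-gt^2/2=\log n=\eps g(w-t)+gt^2/2 .
\end{equation}

\paragraph{Upper bound: centering by a pilot.} Choose $\eta\to0$ with $\eta\eps N\gg\log n$. Release the pilot $T^0$ with $\eps_0=\min\{\eta\eps,\sqrt{\log n/N}\}$, and put $\widetilde\theta=\widehat\theta(T^0)$. By Lemma~\ref{lem:exp}, $\|\widetilde\theta-\theta\|_\infty\to0$ in probability. Write $F_{ij}=F(\theta_i-\theta_j)$, and define $\widetilde F_{ij}$ in the same way from $\widetilde\theta$.

The matrix $\widetilde X_{ij}=A_{ij}(Y_{ij}-\widetilde F_{ij})$ is antisymmetric with entries in $[-1,1]$. Given the pilot, adjacent datasets change it at one pair, by at most one. We will release $T=\mu(\widetilde\theta)+\widetilde X\one+\nu$ with noise $\nu$ and return $\widehat\theta(T)$. Then
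\begin{equation}\label{eq:y}
y_i=\sum_jA_{ij}(Y_{ij}-F_{ij})+\sum_{j\ne i}(A_{ij}-p)(F_{ij}-\widetilde F_{ij})+\nu_i .
\end{equation}
Apply Lemma~\ref{lem:pilot} with $J=\{i\}$; its prefactor is at most $n^C$. Bernstein's inequality under $\widetilde\PP$ then bounds the second sum by $C'\|\widetilde\theta-\theta\|_\infty\sqrt{N\log n}$, outside an event of $\PP$-probability $n^{-2}$. So this sum is $o_p(\sqrt{N\log n})$ uniformly in $i$.

\paragraph{Upper bound: the noise.} If $\eps>1$ or $\eps^2N>(\log n)^{4/3}$, use independent $\mathrm{Lap}(4/\eps)$ noise. Then $\|\nu\|_\infty=o_p(\sqrt{N\log n})$.

Otherwise, spend $\eta\eps$ on the degree check and take $\nu=\xi/\lambda$ from \eqref{eq:mech} with input $\widetilde X$. Set $a=(\log n)^{-1/20}$, $\rho=(\log n)^{19/20}$, $\lambda=(1-2\eta)\eps/(1+6a)$ and $\sigma=\rho/(2\sqrt{2L})$, where $L$ is a large constant multiple of $\log n$. Take $d=2$, $K_{21}=-K_{12}=1$, and
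\[
f(x\mid z)\propto e^{-a\sqrt{1+x^2}}\,F\{2\rho+\chi_\rho(z_1)-x\}\,F\{2\rho+\chi_\rho(z_2)+x\}.
\]
The last two factors are at least $1/2$ on $[-\rho,\rho]$, so the normalizing constant is at least $c/a$. Hence
\begin{equation}\label{eq:tail}
f(x\mid z)\le Ca\,e^{-a|x|}\min\{1,e^{3\rho-|x|}\}.
\end{equation}

Write those two factors as $1-b_1$ and $1-b_2$. Then $b_1,b_2\ge0$, $b_1+b_2\le1$, $|\psi-(b_1-b_2)|\le a$, and $V_j=\chi_\rho'(z_j)(b_j-\E[b_j\mid z])$. We have $b_j\le e^{-\rho/2}+\one\{|x|>\rho/2\}$. By \eqref{eq:tail}, $\E[b_j\mid z]\le Ce^{-a\rho/2}$, and condition (b) of Lemma~\ref{lem:priv} holds with $s^2=C/(a\rho)$.

The function
\[
(b_1-b_2)-(b_1'-b_2')-b_1b_2'+b_2b_1'
\]
is affine in each of $b$ and $b'$. It lies in $\{-1,0,1\}$ when both are vertices of the simplex, so it always lies in $[-1,1]$. Thus condition (a) holds with $3a$ in place of the lemma's $\eta$. With $\Delta=4N$, the left side of (c) is $O\{(\log n)^{23/30}\}$, and the right side has order $(\log n)^{17/20}$. By Lemma~\ref{lem:priv} and composition, the procedure is $(\eps,\delta)$-DP for large $n$.

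\paragraph{Upper bound: coverage.} Consider the second choice of noise. By \eqref{eq:tail}, given the data and the pilot, $\E e^{|\xi_i|}\le Ce^{3\rho}=n^{o(1)}$ and $\E|\xi_i|=O(1/a)$. For $x\to0$, the first sum in \eqref{eq:y} has moment generating function at most $\exp\{(1+o(1))g_ix^2/2\}$. Apply the Chernoff bound at $x=\pm(\lambda/\eps)t(g_i)$ and use \eqref{eq:dual}:
\[
\PP\Big\{\Big|\sum_jA_{ij}(Y_{ij}-F_{ij})+\nu_i\Big|>(1+\gamma/2)g_iw(g_i)\Big\}\le n^{-1-\gamma/2+o(1)} .
\]
For the first choice, the noise is negligible, and the same bound holds without $\nu_i$ at $x=\pm t(g_i)$. In both cases $\ave_j|y_j|$ and $\|y\|_\infty^2/N$ are $o_p\{Nw(N)\}$, and the degree check, when used, passes with probability tending to one. Lemma~\ref{lem:exp}, a union bound, and $\max_i|\widehat g_i/g_i-1|=o_p(1)$ now prove (i).

\paragraph{Lower bound.} Choose $r\to0$ with $2r\le r_n$ and $w(N)\ll r\ll\sqrt n\,w(N)$. Let $h$ be uniform on $[-r,r]^n$, and let $\theta=\theta^0+h-\ave(h)\one$. Write $w_i=w(g_i^0)$, $t_i=t(g_i^0)$ and $z_i(h)=(\widehat\theta_i-\theta_i^0-h_i)/w_i$. Since $\ave(h)=o_p\{w(N)\}$, it suffices to show that $\PP(\|z\|_\infty\le c)\to0$ for each $c\in(0,1)$.

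Fix $c<c_1<c_2<1$, an item $i$ and a sign $s$. Define the sets of outputs
\[
O_{is}(h)=\{\|z(h)\|_\infty\le c,\ sz_i(h)\le0\},\qquad
O'_{is}(h)=\{sz_i(h)<-c,\ \max_{l\ne i}|z_l(h)|\le c\}.
\]
For fixed $h$, the $2n$ sets $O'_{is}(h)$ are disjoint. With $h'=h+sc_1w_ie_i$, we have $O_{is}(h)\subseteq O'_{is}(h')$.

Let $h''=h'-sc_1t_ie_i$. Couple $X\sim\PP_h$ and $X''\sim\PP_{h''}$ by using the same graph and maximal couplings of the outcomes. The number $d$ of differing pairs is a sum of independent indicators, with mean $\{1+o(1)\}c_1g_i^0(w_i-t_i)$. It is zero unless $\eps=t_i\to0$. The log-likelihood ratio $\mathcal L=\log(d\PP_{h''}/d\PP_{h'})(X'')$ has mean $\{1+o(1)\}c_1^2g_i^0t_i^2/2$ and variance $O(\log n)$. By \eqref{eq:dual} and Chebyshev's inequality, the event
\[
\mathcal G=\{\eps d+\mathcal L\le c_2\log n,\ \eps d\le\log n\}
\]
has probability $1-o(1)$, uniformly in $h$, $i$ and $s$.

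Group privacy gives $P_{X''}(O)\ge e^{-\eps d}P_X(O)-d\delta$. Since $\E e^{-\mathcal L}=1$ and $\delta\le\eps/n$,
\[
\PP_{h'}\{O'_{is}(h')\}\ge\E\big[\one_{\mathcal G}\,e^{-\mathcal L}P_{X''}\{O_{is}(h)\}\big]\ge n^{-c_2}\big[\PP_h\{O_{is}(h)\}-o(1)\big]-\frac{\log n}n .
\]
The translation $h\mapsto h'$ preserves Lebesgue measure, and $h'$ stays in the cube with probability $1-o(1)$. Integrate over those $h$ and sum over $i$ and $s$. Disjointness gives
\[
1\ge n^{1-c_2}\{\PP(\|z\|_\infty\le c)-o(1)\}-2\log n ,
\]
which proves (ii). \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.

Cai, T. T., Chakraborty, A. and Wang, Y. (2025). Optimal differentially private ranking from pairwise comparisons. arXiv:2507.09388.

Cai, T. T., Wang, Y. and Zhang, L. (2023). Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

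Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. \emph{STOC}.

Dong, J., Su, W. J. and Zhang, L. (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}.

Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.

Gao, C., Shen, Y. and Zhang, A. Y. (2023). Uncertainty quantification in the Bradley--Terry--Luce model. \emph{Inf. Inference} 12.

Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.} 41.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.

Karwa, V. and Slavkovi\'c, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. \emph{Ann. Statist.} 44.

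Koufogiannis, F., Han, S. and Pappas, G. J. (2015). Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree-heterogeneous higher-order networks. arXiv:2602.03948.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.

Nissim, K., Raskhodnikova, S. and Smith, A. (2007). Smooth sensitivity and sampling in private data analysis. \emph{STOC}.

Pal, S. and Pitman, J. (2008). One-dimensional Brownian particle systems with rank-dependent drifts. \emph{Ann. Appl. Probab.} 18.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley--Terry model for paired comparisons. \emph{Ann. Statist.} 27.

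Steinberger, L. (2023). Efficiency in local differential privacy. arXiv:2301.10600.

Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.
\par}
\end{document}
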